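# A Sharp Dimension-Free Error Analysis of k-Means Landmarks for Linearized Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Large kernel support vector machines (SVMs) are often trained by building Nyström features on the $k$-means centres of the data and solving a reduced linear SVM. The usual justification bounds the approximation error by the $k$-means cost, which hardly decreases with $k$ in high dimension. A natural question is whether $k$-means landmarks have any guarantee that is independent of the dimension. We answer it for the $L_2$-loss SVM with the Gaussian kernel. We first show that the error is controlled by the *decrease* of the $k$-means cost from $k$ to $2k$ centres. Hence, if the tested values of $k$ meet $m$ dyadic intervals, the best of them has optimality gap $O(1/m)$. We prove a matching lower bound for every set of tested values. In particular, trying all $k\le k_{\max}$ gives the worst-case rate $\Theta(1/\log k_{\max})$, whereas $k$ uniformly sampled landmarks give $O(1/k)$. Finally, the guarantee fails for Lloyd's method from random seeds, and for every non-Gaussian continuous radial kernel that is valid in all dimensions and vanishes at infinity.

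**Keywords** Support vector machines · Nyström methods · $k$-means clustering · Grothendieck inequality

## 1 Introduction

Kernel SVMs (Cortes and Vapnik 1995) are accurate nonlinear classifiers, but their dense kernel matrix makes them expensive on large datasets. The linearization framework of Zhang et al. (2012) avoids this matrix. It chooses $k$ landmarks, computes $k$-dimensional virtual samples by the Nyström method (Williams and Seeger 2001), and passes them to a linear solver.

Jiang and Li (2020) developed this framework for the $L_2$-loss, with a semismooth Newton solver. Their method, LASN, uses $k$-means centres as landmarks and a Gaussian kernel whose parameter is the average squared distance between data points. They bound the error of the classifier in terms of the Nyström error, and they choose $k$ by testing several values. This leaves open how small the Nyström error becomes under these choices.

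**Related Works.** Zhang et al. (2008) introduced $k$-means landmarks and bounded the Frobenius error of the kernel matrix by a function of the quantization error. Kumar et al. (2012) found these landmarks very accurate in experiments. Hsieh et al. (2014) related the error of the SVM solution to a weighted $k$-means objective, and Pourkamali-Anaraki et al. (2018) analyzed clustering after random projection. Oglic and Gärtner (2017) bounded the error of kernel $k$-means++ samples and motivated refining them by Lloyd's method.

A bound through the quantization error gives no rate that is uniform in the dimension $p$, because that error typically decays like $k^{-2/p}$ (Dasgupta and Freund 2009). Yet LASN is tested on data with up to a million features. Randomly sampled landmarks do have dimension-free guarantees (Balcan et al. 2006; Bach 2013; Musco and Musco 2017; Della Vecchia et al. 2020). It is therefore natural to ask whether $k$-means landmarks have one too, and at what rate. To our knowledge, neither such a rate nor a lower bound separating them from uniform sampling has been given.

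**Our Contributions.** We determine the rate. The upper bound rests on a doubling inequality: Gaussian landmarks are accurate whenever doubling their number cannot reduce the quantization error much, even if that error is large (Theorems 1 and 2). For the lower bound, we construct separable datasets on which every globally optimal $k$-means solution, for every tested $k$, loses all information about the label (Theorem 3). For a fixed cost parameter, reaching optimality gap $\epsilon$ thus takes $2^{\Theta(1/\epsilon)}$ $k$-means landmarks in the worst case, against $O(1/\epsilon)$ uniform ones. We also show that one step of Lloyd's method can ruin good random landmarks (Theorem 4), and that the guarantee singles out the Gaussian among radial kernels (Theorem 5).

Section 2 sets up the reduced SVM. Section 3 presents the doubling inequality, and Section 4 gives the matching bounds. Section 5 treats Lloyd's method and other kernels, and Section 6 concludes. The proofs of the theorems are in the appendices.

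*Notations* The norm of a Euclidean or Hilbert space is $\|\cdot\|$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\circ$ is the entrywise product. The vectors $\mathbf e_i$ are orthonormal.

## 2 Preliminaries

### 2.1 Linearized $L_2$-loss kernel SVM

A dataset consists of points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, not all equal, with labels $y_i\in\{-1,1\}$. Except in Section 5.2, the kernel is
$$\kappa(\mathbf x,\mathbf x')=\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=e^{-\|\mathbf x-\mathbf x'\|^2/\gamma},\qquad \gamma=\frac1{n^2}\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2. \tag{1}$$
For a cost parameter $C_0>0$, the kernel SVM minimizes
$$P(\mathbf w,b)=\frac12\|\mathbf w\|^2+\frac{C_0}{n}\sum_{i=1}^n\max\bigl(0,\,1-y_i(\langle\mathbf w,\psi(\mathbf x_i)\rangle+b)\bigr)^2 .$$
The data have *margin* $\rho$ if $y_i(\langle\mathbf w,\psi(\mathbf x_i)\rangle+b)\ge\rho$ for all $i$, for some unit vector $\mathbf w$ and some $b$.

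For a finite landmark set $L\subset\mathbb R^p$, let $\Pi_L$ be the orthogonal projection onto the span of $\psi(L)$. Let $\mathbf K$ be the kernel matrix of the data, $\mathbf K_{ll}$ that of $L$, and $\mathbf K_{rl}$ the cross matrix. The Nyström matrix $\widetilde{\mathbf K}=\mathbf K_{rl}\mathbf K_{ll}^{-1}\mathbf K_{rl}^\top$ is the Gram matrix of the vectors $\Pi_L\psi(\mathbf x_i)$. The *virtual samples* are the coordinates of these vectors in an orthonormal basis. Two points with the same distance to each landmark have the same virtual sample.

Training the reduced linear SVM amounts to restricting $\mathbf w$ to the range of $\Pi_L$. Its *optimality gap* is
$$\Delta(L)=\min_{\mathbf w=\Pi_L\mathbf w,\;b}P(\mathbf w,b)-\min_{\mathbf w,b}P(\mathbf w,b).$$
The residual $\mathbf R(L)=\mathbf K-\widetilde{\mathbf K}$ is the Gram matrix of the vectors $\mathbf r_i=(I-\Pi_L)\psi(\mathbf x_i)$. We measure it by
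$$\tau(L)=\max\Bigl\{\frac1{n^2}\sum_{i,j}R_{ij}U_{ij}\;:\;\mathbf U\succeq0,\ U_{ii}\le1\Bigr\}.$$
Taking $\mathbf U=\mathbf R$ gives
$$\|\mathbf R(L)\|_F^2\le n^2\tau(L). \tag{2}$$

The following routine perturbation estimate is proved in Appendix A.

**Proposition 1** *Let $\xi_i$ be the slacks of an optimal solution of the reduced SVM, and let $\mathbf g=n^{-1}\sum_i\xi_iy_i\mathbf r_i$. Then*
$$\frac{2C_0^2}{1+2C_0}\|\mathbf g\|^2\le\Delta(L)\le2C_0^2\|\mathbf g\|^2,\qquad \|\mathbf g\|^2\le\min\Bigl\{\frac{\|\mathbf R(L)\|_2}{n},\ (2+\sqrt{C_0})^2\,\tau(L)\Bigr\}.$$

### 2.2 $k$-means landmarks and uniform landmarks

Define
$$D(L)=\frac1n\sum_{i=1}^n\min_{\mathbf c\in L}\|\mathbf x_i-\mathbf c\|^2,\qquad D_k=\min_{|L|\le k}D(L).$$
We write $L_k$ for an arbitrary set attaining $D_k$. The parameter in (1) is $\gamma=2D_1$.

For comparison, $k$ uniformly sampled data points, with or without replacement, satisfy
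$$\mathbb E\,\Delta(L)\le 2C_0^2(1+2C_0)/k. \tag{3}$$
This follows from Maurey's sampling argument. The exact solution is $\mathbf w^*=n^{-1}\sum_i2C_0\xi_i^*y_i\psi(\mathbf x_i)$, where $\sum_i(\xi_i^*)^2\le n$. The same average over the sample has mean squared error at most $4C_0^2/k$. Since $\nabla_{\mathbf w}P$ is $(1+2C_0)$-Lipschitz in $\mathbf w$, (3) follows.

We also use the positive semidefinite Grothendieck inequality. Its connection with clustering appears in Khot and Naor (2009).

**Proposition 2** (Rietz 1974; Nesterov 1998) *If $\mathbf A,\mathbf U\succeq0$ and $U_{ii}\le1$, then*
$$\sum_{i,j}A_{ij}U_{ij}\le\frac\pi2\max_{\varepsilon_i=\pm1}\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_j .$$
*The maximum can be replaced by the expectation over the signs obtained by random hyperplane rounding of a unit-diagonal maximizer of the left-hand side.*

## 3 A doubling inequality for the Nyström method

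In this section, we bound the Nyström error of an arbitrary landmark set. The proof is in Appendix B.

**Theorem 1** *Let $|L|\le k$. For the Gaussian kernel with any $\gamma>0$,*
$$\tau(L)\le\frac\pi\gamma\bigl(D(L)-D_{2k}\bigr). \tag{4}$$
*Moreover, for every integer $M\ge0$,*
$$\frac{\|\mathbf R(L)\|_2}{n}\le\frac{8}{3\gamma}\bigl(D(L)-D_{(2M+3)k}\bigr)+4^{-M}. \tag{5}$$

The subtracted term makes the bound useful in high dimension. For $n$ orthonormal points, $D_k=1-k/n$ is close to $D_1$ whenever $k\ll n$, yet (4) gives $\tau(L_k)=O(k/n)$.

The differences also telescope. With $\gamma$ as in (1), every dataset satisfies
$$\sum_{j\ge0}\frac{\|\mathbf R(L_{2^j})\|_F^2}{n^2}\le\sum_{j\ge0}\tau(L_{2^j})\le\frac\pi2. \tag{6}$$

*Remark* Global optimization can be avoided by a splitting scheme in the style of Linde et al. (1980). Start from the mean. In each round, split every landmark as in Appendix B, using the random signs of Proposition 2, and then run any number of Lloyd steps. The same proof gives (6) in expectation for these landmark sets.

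## 4 Error analysis on optimal $k$-means landmarks

In this section, $k$ ranges over a *grid*, that is, a finite nonempty set $\mathcal G$ of positive integers. Put
$$k_{\max}=\max\mathcal G,\qquad m=\bigl|\{\lfloor\log_2k\rfloor:k\in\mathcal G\}\bigr|.$$
The *full grid* $\{1,\dots,k_{\max}\}$ has $m=\lfloor\log_2k_{\max}\rfloor+1$.

### 4.1 Matching upper and lower bounds

The next two theorems are proved in Appendices B and C.

**Theorem 2** *For every dataset, every grid and every choice of the sets $L_k$, some $k\in\mathcal G$ has $\tau(L_k)\le\pi/m$. For this $k$,*
$$\Delta(L_k)\le\frac{2\pi C_0^2(2+\sqrt{C_0})^2}{m},\qquad\frac{\|\mathbf R(L_k)\|_F}{n}\le\sqrt{\frac\pi m}.$$
*In addition, $\min_{k\in\mathcal G}\|\mathbf R(L_k)\|_2/n=O\bigl(m^{-1}\log\log(m+15)\bigr)$, with an absolute constant.*

**Theorem 3** *For every grid there is a dataset, of dimension $O(m^2\log(2k_{\max}))$ and margin $1/(10\sqrt m)$, such that the following hold for every $k\in\mathcal G$ and every choice of $L_k$.*

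1. *Every classifier on the virtual samples has training accuracy exactly $1/2$.*
2. *For every $C_0>0$,*
$$\Delta(L_k)\ge\frac{C_0^2}{50m+C_0},\qquad\frac{\|\mathbf R(L_k)\|_2}{n}\ge\frac1{100m}.$$
3. *If the grid is full, then $\|\mathbf R(L_k)\|_F/n\ge1/(100\sqrt m)$.*

For fixed $C_0$, the two theorems give
$$\sup_{\text{datasets}}\ \min_{k\in\mathcal G}\Delta(L_k)=\Theta(1/m).$$
Up to constants, the worst case depends only on how many dyadic intervals the grid meets. For the full grid, the worst-case gap is $\Theta(1/\log k_{\max})$ and the normalized Frobenius error is $\Theta(1/\sqrt{\log k_{\max}})$.

*Remark* A single value of $k$ has $m=1$, so its worst-case gap stays bounded away from zero however large $k$ is. Repeating all data points equally often preserves the conclusions of Theorem 3. For $k=2^j\ge4$ the construction has $4k$ points, so we may take $n=k^2$. This covers the choice $k=\sqrt n$ suggested by Jiang and Li (2020). When $k$ is large, Theorem 2 shows that some smaller number of landmarks does much better on the same data.

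### 4.2 Number of landmarks for separable data

**Corollary 1** *Let $0<\rho\le1/10$. On every dataset with margin $\rho$, the reduced SVM with $C_0=5/\rho^2$ and landmarks $L_k$ has training error at most $1/5$ for some $k\le2^{O(\rho^{-2}\log\log(1/\rho))}$. On some dataset with margin $\rho$, its training error is $1/2$ for all $C_0$ and all $k<2^{\lfloor1/(100\rho^2)\rfloor}$.*

*Proof* Let $(\mathbf w,b)$ attain the margin. The $i$th slack of $(\Pi_L\mathbf w/\rho,\,b/\rho)$ is at most $|\langle\mathbf w,\mathbf r_i\rangle|/\rho$. The training error is at most the reduced optimal value divided by $C_0$, hence at most $1/10+\|\mathbf R(L)\|_2/(n\rho^2)$. Now apply Theorems 2 and 3 to full grids. □

The mean of these slacks is at most $\sqrt{\tau(L)}/\rho$. For the $L_1$-loss model of Zhang et al. (2012), the same proof therefore gives the exact order $2^{\Theta(\rho^{-2})}$.

## 5 Two settings without a dimension-free guarantee

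### 5.1 Lloyd's method from random seeds

In practice, $k$-means is run for only a few steps. A Lloyd step assigns each point to its nearest centre, with ties going to the lowest index. It then moves each centre with a nonempty cell to the mean of that cell.

We consider two ways of drawing the $k$ seeds. The first is uniform sampling without replacement. The second is $k$-means++ (Arthur and Vassilvitskii 2007), where the first seed is uniform and later seeds are drawn in proportion to the squared distance from the current seeds. The following result is proved in Appendix D.

**Theorem 4** *For every positive multiple $n$ of $20$ there is a dataset of size $n$ and margin $1/8$ with the following property. Fix $k\le n/20$ and either seeding rule. With probability at least*
$$1-\frac{k^2}{2n}-e^{-k/24},$$
*after any positive number of Lloyd steps, every classifier on the resulting virtual samples has training accuracy at most $55\%$.*

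The uniform seeds themselves satisfy (3), so the loss is caused by the first Lloyd step. The probability tends to one when $1\ll k\ll\sqrt n$, and it is at least $1/2-o(1)$ when $k=\sqrt n$.

### 5.2 Other radial kernels

Consider a kernel $\varphi(\|\mathbf x-\mathbf x'\|^2/\gamma)$, where $\gamma$ is as in (1), $\varphi$ is continuous, $\varphi(0)=1$ and $\varphi(\infty)=0$. By Schoenberg (1938), it is positive definite in all dimensions exactly when
$$\varphi(s)=\int e^{-as}\,d\nu(a)$$
for a probability measure $\nu$ on $(0,\infty)$. This class includes the Laplace, Matérn and inverse multiquadric kernels.

The number $v_\varphi=\varphi(2)-\varphi(1)^2$ is the variance of $e^{-a}$ under $\nu$. It is therefore positive unless the kernel is Gaussian. The following result is proved in Appendix E.

**Theorem 5** *Suppose that the kernel is not Gaussian. For every $k_{\max}$ and $C_0>0$ there is a dataset such that, for every $k\le k_{\max}$ and every choice of $L_k$,*
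$$\Delta(L_k)\ge\frac{C_0^2\,v_\varphi}{4(1+C_0)^3},\qquad\frac{\|\mathbf R(L_k)\|_2}{n}\ge\frac{v_\varphi}{3}.$$

Within this class, then, tuning the number of $k$-means landmarks drives the error to zero uniformly over datasets if and only if the kernel is Gaussian.

## 6 Conclusions

We determined the dimension-free worst-case rate of the linearized $L_2$-loss SVM with $k$-means landmarks. For the Gaussian kernel, the error is governed by the decrease of the clustering cost, and the number of landmarks needed can be exponentially larger than with uniform sampling.

The bounds on the gap for fixed $C_0$, and on the Frobenius error for the full grid, are sharp up to constants. For the spectral error, and for the joint dependence of the gap on $C_0$ and $m$, a factor of order $\log\log m$ remains open. The lower bounds use highly symmetric data and make no claim about typical datasets. Keeping uniform seeds as landmarks alongside the final centres restores (3) and at most doubles the number of landmarks.

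## Appendix A Proof of Proposition 1

We use only $\kappa\ge0$ and $\kappa(\mathbf x,\mathbf x)=1$, so the proof also covers Section 5.2. A reduced solution $(\widetilde{\mathbf w},\widetilde b)$ satisfies
$$\sum_i\xi_iy_i=0,\qquad\widetilde{\mathbf w}=\frac{2C_0}n\sum_i\xi_iy_i\Pi_L\psi(\mathbf x_i). \tag{7}$$
Hence $\nabla P(\widetilde{\mathbf w},\widetilde b)=(-2C_0\mathbf g,0)$. Joint convexity of $P-\frac12\|\mathbf w\|^2$ gives $\Delta\le\frac12\|2C_0\mathbf g\|^2$. A gradient step in $\mathbf w$ with step size $1/(1+2C_0)$ gives the lower bound.

Since $P(\widetilde{\mathbf w},\widetilde b)\le P(0,0)=C_0$, we have $\sum_i\xi_i^2\le n$. Thus $\|\mathbf g\|^2\le\|\mathbf R\|_2/n$.

By (7), $\|\widetilde{\mathbf w}\|^2=\frac{2C_0}n\sum_i\xi_i(1-\xi_i)\le C_0/2$. If $\xi_i>0$, then (7) provides an index $j$ with $y_j=-y_i$ and $\xi_j>0$. Therefore
$$\xi_i\le\xi_i+\xi_j=2-y_i\langle\widetilde{\mathbf w},\psi(\mathbf x_i)-\psi(\mathbf x_j)\rangle\le2+\sqrt{C_0}.$$
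Taking $U_{ij}=\xi_iy_i\xi_jy_j/(2+\sqrt{C_0})^2$ in the definition of $\tau$ gives the last bound. □

## Appendix B Proofs of Theorems 1 and 2

*Proof of Theorem 1* Rescale so that $\gamma=2$. Partition the indices into cells by assigning each point to a nearest landmark. For a nonempty cell $S$ with landmark $\mathbf c$, and for $i\in S$, put
$$\mathbf z_i=\mathbf x_i-\mathbf c,\qquad\mathbf a_i=\psi(\mathbf x_i)-\kappa(\mathbf x_i,\mathbf c)\psi(\mathbf c).$$
Then $\mathbf r_i=(I-\Pi_L)\mathbf a_i$. For $i,j\in S$,
$$\langle\mathbf a_i,\mathbf a_j\rangle=e^{-(\|\mathbf z_i\|^2+\|\mathbf z_j\|^2)/2}\bigl(e^{\mathbf z_i^\top\mathbf z_j}-1\bigr)=(\mathbf z_i^\top\mathbf z_j)H_{ij}, \tag{8}$$
where
$$H_{ij}=e^{-(\|\mathbf z_i\|^2+\|\mathbf z_j\|^2)/2}\int_0^1e^{\theta\,\mathbf z_i^\top\mathbf z_j}\,d\theta .$$
The Schur product theorem gives $\mathbf H\succeq0$. Also, $0<H_{ii}\le\min\{1,\|\mathbf z_i\|^{-2}\}$.

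To prove (4), let $U_{ij}=\mathbf u_i^\top\mathbf u_j$ attain $\tau(L)$. In each cell, choose signs maximizing the norm of $\mathbf v_S=|S|^{-1}\sum_{i\in S}\varepsilon_i\mathbf z_i$. Proposition 2, applied to $(\mathbf z_i^\top\mathbf z_j)$ and $(H_{ij}U_{ij})$, gives
$$\Bigl\|\sum_{i\in S}\mathbf r_i\otimes\mathbf u_i\Bigr\|^2\le\Bigl\|\sum_{i\in S}\mathbf a_i\otimes\mathbf u_i\Bigr\|^2=\sum_{i,j\in S}(\mathbf z_i^\top\mathbf z_j)H_{ij}U_{ij}\le\frac\pi2|S|^2\|\mathbf v_S\|^2 .$$
By the triangle inequality and convexity of the square,
$$\tau(L)=\Bigl\|\frac1n\sum_i\mathbf r_i\otimes\mathbf u_i\Bigr\|^2\le\frac\pi2\sum_S\frac{|S|}n\|\mathbf v_S\|^2 .$$
Now split each landmark $\mathbf c$ into $\mathbf c\pm\mathbf v_S$. Since
$$\sum_{i\in S}\|\mathbf z_i-\varepsilon_i\mathbf v_S\|^2=\sum_{i\in S}\|\mathbf z_i\|^2-|S|\,\|\mathbf v_S\|^2,$$
we get $D_{2k}\le D(L)-\sum_S\frac{|S|}n\|\mathbf v_S\|^2$. This proves (4).

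To prove (5), recall that $\lambda_{\max}(\mathbf A\circ\mathbf V)\le\lambda_{\max}(\mathbf A)$ when $\mathbf V\succeq0$ has unit diagonal. Take $V_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$. The largest eigenvalue $\lambda_S$ of the matrix (8) then satisfies
$$\lambda_S\le\lambda_{\max}\Bigl(\sum_{i\in S}H_{ii}\mathbf z_i\mathbf z_i^\top\Bigr)\le\sum_{i\in S}\min\{1,Y_i^2\},$$
where $Y_i=\mathbf d_S^\top\mathbf z_i$ and $\mathbf d_S$ is a leading unit eigenvector of the middle matrix. Moreover,
$$\|\mathbf R\|_2=\max_{\|\mathbf f\|=1}\sum_i\langle\mathbf f,\mathbf r_i\rangle^2\le\sum_S\lambda_S .$$

Replace each $\mathbf c$ by the $2M+3$ points $\mathbf c+t\mathbf d_S$ with $t\in\{0,\pm1,\pm2^{-1},\dots,\pm2^{-M}\}$. The cost of point $i$ decreases by at least $G_i=Y_i^2-\min_t(Y_i-t)^2\ge0$. If $|Y_i|\ge2^{-M}$, rounding $Y_i$ toward zero shows that $G_i\ge\frac34\min\{1,Y_i^2\}$. In all cases, $\min\{1,Y_i^2\}\le\frac43G_i+4^{-M}$. Averaging over $i$ proves (5). □

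*Proof of Theorem 2* Take one grid value from every second dyadic interval that the grid meets. This gives at least $m/2$ values, each at least twice the previous one. Over these values, the bounds (4) sum to at most $\pi D_1/\gamma=\pi/2$. Hence one of them has $\tau(L_k)\le\pi/m$. Proposition 1 and (2) give the two displayed estimates.

For the spectral bound, put $M=\lceil\log_4m\rceil$ and $B=\lceil\log_2(2M+3)\rceil+1$. Taking every $B$th such interval gives at least $m/B$ values with successive ratios at least $2M+3$. Summing (5) shows that one of them has $\|\mathbf R(L_k)\|_2/n\le(4B/3+1)/m$. □

## Appendix C Proof of Theorem 3

The construction is guided by reverse water-filling in rate-distortion theory, where directions of small variance receive no rate (Cover and Thomas 2006). We need an exact form of this effect for every $k$ in the grid, and we obtain it from a binary tree.

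Let $J=\{\lfloor\log_2k\rfloor:k\in\mathcal G\}$, $I=J\cup(J+1)$ and $h=\max I$, so that $|I|\le2m$. Put $q=m$ if the grid is full and $q=1$ otherwise. Let $\mu$ be the uniform measure on
$$\Omega=\{(\omega,\mathbf t):\omega\in\{0,1\}^h,\ \mathbf t\in\{-1,1\}^q\}.$$
A *block of level $i$* is a subset of $\Omega$ obtained by fixing the prefix $\omega|i$ of length $i$. It has measure $2^{-i}$.

Let $\mathbf u(\omega)=\sum_{i\in I}\mathbf e_{\omega|i}$ and $\delta=10^{-3}$. The lemma of Johnson and Lindenstrauss (1984) maps any $N\ge2$ vectors of squared norm at most $B$ into dimension $O(B^2\delta^{-2}\log N)$, changing every inner product by at most $\delta$. Hence there are vectors $\mathbf z(\omega)$ of dimension $O(m^2h)$ with
$$\mathbf z(\omega)^\top\mathbf z(\omega')=\mathbf u(\omega)^\top\mathbf u(\omega')+E(\omega,\omega'),\qquad|E(\omega,\omega')|\le\delta .$$
The dataset consists of the $2^{h+q}>k_{\max}$ distinct points
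$$\mathbf x(\omega,\mathbf t)=(\mathbf z(\omega),\,\mathbf t/4),\qquad y(\omega,\mathbf t)=t_1 .$$

Fix $k\in\mathcal G$, and put $j=\lfloor\log_2k\rfloor$ and $\eta=2^{-j-1}$. Call a partition of $\Omega$ *regular* if its cells are blocks of level $j$ or $j+1$. Such partitions arise by halving some of the blocks of level $j$, so they exist with any number of cells from $2^j$ to $2^{j+1}$.

For nonempty $S\subset\Omega$, let $Q_i(S)=\sum_V\mu(V\mid S)^2$, where $V$ runs over the blocks of level $i$. Then $Q_i(S)\le\min\{1,2^{-i}/\mu(S)\}$. Define the *defect*
$$s(S)=\sum_{i\in I,\ i\le j}\mu(S)\bigl(1-Q_i(S)\bigr)+\sum_{i\in I,\ i>j}\bigl(2^{-i}-\mu(S)Q_i(S)\bigr). \tag{9}$$
Every term is nonnegative, and blocks of level $j$ or $j+1$ have defect zero. We first show that a cell must have a defect in order to correlate with $\mathbf t$.

**Lemma 1** *Every nonempty $S$ satisfies $\mu(S)\,\|\mathbb E[\mathbf t\mid S]\|^2\le9s(S)$.*

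*Proof* Let $\mathbf t'$ be an independent copy of $\mathbf t$. Write $\chi=1_S(\omega,\mathbf t)$ and $\chi'=1_S(\omega,\mathbf t')$, and put
$$\zeta=\frac{\mathbb E[\chi(1-\chi')]}{\mu(S)},\qquad\alpha=\frac{2^{-j}}{\mu(S)},\qquad\ell=\sum_{i\in I,\ i\le j}(1-Q_i(S)).$$
With $\theta(\omega)=\mathbb E[\chi\mid\omega]$, the Cauchy–Schwarz inequality on each block of level $j+1$ gives
$$\mu(S)^2Q_{j+1}(S)\le\eta\,\mathbb E\theta^2=\eta\,\mu(S)(1-\zeta).$$
Since $j,j+1\in I$ and $Q_j(S)\le\alpha$, we obtain
$$s(S)/\mu(S)\ge\ell+\alpha\zeta/2,\qquad1\le\ell+\alpha. \tag{10}$$

For a unit vector $\mathbf a\in\mathbb R^q$, let $Y=\mathbf a^\top\mathbf t$ and $Y'=\mathbf a^\top\mathbf t'$. We have $\mathbb E[Y'\chi]=0$, and $\mathbb E[(Y-Y')\chi\chi']=0$ by symmetry. Therefore $\mathbb E[Y\chi]=\mathbb E[(Y-Y')\chi(1-\chi')]$, and Cauchy–Schwarz gives
$$\mathbb E[Y\mid S]^2\le\zeta\bigl(1+\mathbb E[Y^2\mid S]\bigr). \tag{11}$$

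We claim that
$$\mathbb E[Y^2\mid S]\le6\ell+3.5\alpha. \tag{12}$$
If $q=1$, this follows from $Y^2=1$ and (10).

Otherwise $I=\{0,\dots,h\}$. Let $d(\omega,\omega')$ count the levels $i\le j$ with $\omega|i\ne\omega'|i$. Its mean for two independent draws from $S$ is $\ell$. Hence there is an $\omega_0$ such that $d=d(\omega,\omega_0)$ has $\mathbb E[d\mid S]\le\ell$. We have $\mu(d=0)=2^{-j}$ and $\mu(d=i)=2^{i-j-1}$ for $1\le i\le j$, so $\mathbb E\,4^{-d}\le\frac32\,2^{-j}$.

Next, $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$ for all real $\lambda$. With an independent standard normal $G$, this gives
$$\mathbb Ee^{Y^2/4}=\mathbb Ee^{GY/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
Since $Y$ and $d$ are independent under $\mu$, Jensen's inequality yields
$$\tfrac14\mathbb E[Y^2\mid S]-\ell\ln4\le\ln\frac{\mathbb E[e^{Y^2/4}4^{-d}]}{\mu(S)}\le\ln\frac{3\alpha}{\sqrt2}\le\frac{3\alpha}{\sqrt2\,e}.$$
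This proves (12).

By (10)–(12) and $\zeta\le1$, we get $\mathbb E[Y\mid S]^2\le7\ell+4.5\alpha\zeta\le9s(S)/\mu(S)$. Maximizing over $\mathbf a$ proves the lemma. □

The next two lemmas control the error $E$ of the dimension reduction.

**Lemma 2** *For every nonempty $S$ there is a block $V_S$ of level $j$ or $j+1$ with $\mu(S\triangle V_S)\le7s(S)$.*

*Proof* For blocks $V$ of level $j+1$, let $f_V=\mu(S\cap V)/\eta$. Put $F=\sum_Vf_V$ and $\beta=F^{-1}\sum_Vf_V(1-f_V)$. Let $W$ be a block of level $j$ maximizing $\mu(S\cap W)$, and put $r=\mu(S\setminus W)/\eta$. The terms $i=j$ and $i=j+1$ of (9) give $s(S)\ge\eta(r+\beta)$.

Let $f_1\ge f_2$ be the values of $f$ on the two halves of $W$. Choosing the better of $W$ and its first half, we get
$$\mu(S\triangle V_S)/\eta=r+(1-f_1)+\min\{f_2,1-f_2\}.$$
If $r\ge1$, this is at most $r+1\le2r$. If $r<1$, then $F<3$, so $\min\{f_2,1-f_2\}\le2f_2(1-f_2)\le6\beta$. Also $1-\beta\le\max_Vf_V\le f_1+r$, so $1-f_1\le\beta+r$. The total is at most $2r+7\beta$. □

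Define
$$\Gamma(S)=\frac1{\mu(S)}\iint_{S\times S}E\,d\mu\,d\mu .$$
For a partition $\mathcal P$, let $s(\mathcal P)$ and $\Gamma(\mathcal P)$ denote the sums over its cells.

**Lemma 3** *For every partition $\mathcal P$ into $k$ nonempty cells, there is a regular partition $\mathcal P'$ into $k$ cells with $|\Gamma(\mathcal P)-\Gamma(\mathcal P')|\le210\,\delta\,s(\mathcal P)$.*

*Proof* Clearly $|\Gamma(S)|\le\delta\mu(S)$. Suppose that $S$ is enlarged by a set of measure $a$. The new pairs contribute at most $2\delta a$ to $\Gamma$, and the change of denominator contributes at most $\delta a$. Passing through $S\cup V$ therefore gives $|\Gamma(S)-\Gamma(V)|\le3\delta\,\mu(S\triangle V)$.

Write $s=s(\mathcal P)$. Call a cell *good* if $s(S)<\eta/14$, and *bad* otherwise. The blocks $V_S$ of the good cells are disjoint, since otherwise two cells would each contain more than half of one block of level $j+1$. There are at most $14s/\eta$ bad cells, and each has $\mu(S)\le2\eta+7s(S)\le35s(S)$. The set not covered by the blocks of the good cells thus has measure at most
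$$\sum_{S\text{ good}}\mu(S\setminus V_S)+\sum_{S\text{ bad}}\mu(S)\le35s .$$

Partition this set into blocks of level $j+1$. Together with the blocks of the good cells, they form a regular partition whose number of cells differs from $k$ by at most $35s/\eta$. Replacing the good cells and deleting the bad ones changes $\Gamma$ by at most $35\delta s$. Adding the new blocks changes it by at most another $35\delta s$.

Finally, halve or reunite at most $35s/\eta$ blocks of level $j$ to obtain exactly $k$ cells. Each operation changes $\Gamma$ by at most $4\delta\eta$, which adds at most $140\delta s$. □

**Proposition 3** *The last $q$ coordinates of every point of $L_k$ are zero.*

*Proof* There are more than $k$ distinct data points. Hence $L_k$ consists of the centroids of a partition $\mathcal P$ into $k$ nonempty cells that maximizes
$$\Phi(\mathcal P)=\sum_{S\in\mathcal P}\mu(S)\,\|\mathbb E[\mathbf x\mid S]\|^2 .$$
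Since $\|\mathbb E[\mathbf u\mid S]\|^2=\sum_{i\in I}Q_i(S)$, we have
$$\Phi(\mathcal P)=A-s(\mathcal P)+\Gamma(\mathcal P)+\frac1{16}\sum_{S\in\mathcal P}\mu(S)\,\|\mathbb E[\mathbf t\mid S]\|^2,$$
where $A=|I\cap[0,j]|+k\sum_{i\in I,\,i>j}2^{-i}$ does not depend on $\mathcal P$.

The partition $\mathcal P'$ of Lemma 3 has $\Phi(\mathcal P')=A+\Gamma(\mathcal P')$. Lemmas 1 and 3 therefore give
$$\Phi(\mathcal P)\le\Phi(\mathcal P')-\bigl(1-\tfrac9{16}-0.21\bigr)s(\mathcal P).$$
Optimality forces $s(\mathcal P)=0$. By Lemma 1, $\mathbb E[\mathbf t\mid S]=0$ for every cell. □

*Proof of Theorem 3* We first bound the margin. Let bars denote means. For every $\omega$, we have $\|\mathbf u(\omega)-\bar{\mathbf u}\|^2=\sum_{i\in I}(1-2^{-i})\le2m$, and $\|\mathbf z(\omega)-\bar{\mathbf z}\|^2$ differs from this constant by at most $4\delta$. Since $\gamma/2=\mathbb E\|\mathbf z-\bar{\mathbf z}\|^2+q/16$ and $8\delta<1/16$,
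$$\gamma\le4.2m,\qquad\|\mathbf z(\omega)-\bar{\mathbf z}\|^2+(q-1)/16\le\gamma/2 .$$

For $1\le a\le q$, let $\mathbf f_a=\psi(\bar{\mathbf z},\mathbf e_a/4)-\psi(\bar{\mathbf z},-\mathbf e_a/4)$. Put $\sigma=1-e^{-1/(4\gamma)}$, so that $\sigma\ge1/(1+4\gamma)\ge1/(17.8m)$. Then $\|\mathbf f_a\|^2=2\sigma$, and at every data point
$$\frac{t_a\langle\mathbf f_a,\psi(\mathbf x)\rangle}{\|\mathbf f_a\|}\ge\frac{e^{-1/2}\sigma}{\sqrt{2\sigma}}\ge\rho:=\frac1{10\sqrt m}. \tag{13}$$
The case $a=1$ is the claimed margin.

By Proposition 3, the distances from $\mathbf x(\omega,\mathbf t)$ to the landmarks do not depend on $\mathbf t$. Each virtual sample therefore occurs equally often with both labels, which proves part 1.

By convexity of the loss, the reduced optimal value is then $C_0$. On the other hand, (13) gives
$$\min P\le\min_{0\le\lambda\le1/\rho}\Bigl\{\frac{\lambda^2}2+C_0(1-\lambda\rho)^2\Bigr\}=\frac{C_0}{1+2C_0\rho^2}.$$
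Hence $\Delta(L_k)\ge C_0^2/(50m+C_0)$.

Finally, let $\mathbf v_a\in\mathbb R^n$ list the values $t_a/\sqrt n$ over the data. These $q$ vectors are orthonormal, and $\widetilde{\mathbf K}\mathbf v_a=0$. By (13),
$$\mathbf v_a^\top\mathbf R\mathbf v_a=n\,\|\mathbb E[t_a\psi(\mathbf x)]\|^2\ge n\rho^2 .$$
Thus $\|\mathbf R\|_2\ge n\rho^2$ and $\|\mathbf R\|_F^2\ge qn^2\rho^4$. This completes parts 2 and 3. □

## Appendix D Proof of Theorem 4

Take $n/10$ copies of the origin with label $+1$, and $9n/20$ pairs $(\mathbf e_i,\pm\frac12)$ labelled by the sign of the last coordinate. Then $\gamma=9/4-3.6/n\in[2,9/4]$.

Let $\mathbf f$ be the unit vector in the direction of $\psi(\mathbf 0,\frac12)-\psi(\mathbf 0,-\frac12)$. The function $\langle\mathbf f,\psi(\cdot)\rangle$ vanishes at the origin and equals $\pm a$ on each pair, where
$$a=e^{-1/\gamma}\sqrt{(1-e^{-1/\gamma})/2}\ge e^{-1/2}\sqrt{(1-e^{-4/9})/2}>1/4 .$$
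The bias $a/2$ gives margin $1/8$.

The squared distance is $1$ within a pair, $5/4$ from a paired point to the origin, and $2$ or $3$ between different pairs. Let $\mathcal A$ be the event that some seed is at the origin and no pair contains two seeds.

On $\mathcal A$, the first assignment sends both points of a seeded pair to their seed. It sends all other points to a seed at the origin. After this step, every centre has last coordinate zero. The two points of any pair are then equidistant from each centre and are assigned together, so the property persists. They share a virtual sample after every step, and one of them is misclassified. The accuracy is therefore at most $55\%$.

It remains to bound the probability of $\mathcal A$. Uniform seeding misses the origin with probability at most $0.9^k\le e^{-k/24}$. It draws both points of some pair with probability at most $\binom k2/(n-1)\le k^2/(2n)$.

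For $k$-means++, as long as the origin has not been drawn, each draw selects it with probability at least $(n/10)(5/4)/(3n)=1/24$. It is thus missed with probability at most $e^{-k/24}$. After $i<k$ draws, the partners of the seeds have total weight at most $i$, while the unseeded pairs have weight at least $\frac54(0.9n-2k)\ge n$. Both points of some pair are therefore drawn with probability at most $\sum_{i<k}i/n\le k^2/(2n)$. □

## Appendix E Proof of Theorem 5

Take the following $n=2N+k_{\max}$ points:

- $N$ copies of the origin, with label $-1$;
- the vectors $\mathbf e_1,\dots,\mathbf e_N$, with label $+1$;
- the outliers $N^{1/4}\mathbf e_{N+i}$ for $1\le i\le k_{\max}$, with label $-1$.

Let $N\to\infty$ with $k_{\max}$ and $C_0$ fixed. Then $\gamma\to1$.

The points are pairwise orthogonal. For a partition into $k$ nonempty cells, with $S(i)$ the cell containing $i$, we therefore have
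$$n\Phi=\sum_S\frac1{|S|}\sum_{i\in S}\|\mathbf x_i\|^2=k\sqrt N-\sum_i\frac{\sqrt N-\|\mathbf x_i\|^2}{|S(i)|}.$$
The numerators vanish for outliers and are positive otherwise. Also $|S(i)|\le n-k+1$. Hence $\Phi$ is maximal exactly when $k-1$ outliers are singletons and all other points form one cell. So $L_k$ consists of $k-1$ outliers and one centroid of norm $o(1)$.

It follows that $\mathbf K_{ll}$ tends to the identity and that the residual of the origin tends to zero. Let $\bar\psi=N^{-1}\sum_{i\le N}\psi(\mathbf e_i)$. Then $\|\bar\psi\|^2\to\varphi(2)$. Its inner product with the feature vector of the central landmark tends to $\varphi(1)$, and its inner products with those of the outliers tend to zero. Therefore
$$\|(I-\Pi_{L_k})\bar\psi\|^2\to v_\varphi .$$
Testing $\mathbf R$ on the normalized indicator of the positive class gives $\|\mathbf R\|_2/n\ge v_\varphi/2-o(1)$.

The positive points share a virtual sample, so they share a slack $\xi$. All slacks are at most $2+\sqrt{C_0}$. By (7), the slack at the origin is $\xi+o(1)$, and
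$$\|\widetilde{\mathbf w}\|\le C_0\xi\,\|\bar\psi-\psi(\mathbf 0)\|+o(1)\le\sqrt2\,C_0\xi+o(1).$$
The slacks of two points with opposite labels sum to at least $2-\sqrt2\|\widetilde{\mathbf w}\|$. Hence $\xi\ge1/(1+C_0)-o(1)$. Since $\|\mathbf g\|^2=\xi^2v_\varphi/4+o(1)$, Proposition 1 gives
$$\Delta(L_k)\ge\frac{C_0^2\,v_\varphi}{2(1+2C_0)(1+C_0)^2}-o(1).$$
For large $N$, both claimed bounds hold for all $k\le k_{\max}$. □

## References

Arthur D, Vassilvitskii S (2007) k-means++: the advantages of careful seeding. SODA.

Bach F (2013) Sharp analysis of low-rank kernel matrix approximations. COLT.

Balcan MF, Blum A, Vempala S (2006) Kernels as features: on kernels, margins, and low-dimensional mappings. Machine Learning 65.

Cortes C, Vapnik V (1995) Support-vector networks. Machine Learning 20.

Cover TM, Thomas JA (2006) Elements of Information Theory, 2nd edn. Wiley.

Dasgupta S, Freund Y (2009) Random projection trees for vector quantization. IEEE Transactions on Information Theory 55.

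Della Vecchia A, De Vito E, Mourtada J, Rosasco L (2020) The Nyström method for convex loss functions. arXiv:2006.10016.

Hsieh CJ, Si S, Dhillon IS (2014) Fast prediction for large-scale kernel machines. NIPS.

Jiang C, Li Q (2020) A semismooth-Newton's-method-based linearization and approximation approach for kernel support vector machines. arXiv:2007.11954.

Johnson WB, Lindenstrauss J (1984) Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26.

Khot S, Naor A (2009) Approximate kernel clustering. Mathematika 55.

Kumar S, Mohri M, Talwalkar A (2012) Sampling methods for the Nyström method. Journal of Machine Learning Research 13.

Linde Y, Buzo A, Gray RM (1980) An algorithm for vector quantizer design. IEEE Transactions on Communications 28.

Musco C, Musco C (2017) Recursive sampling for the Nyström method. NIPS.

Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software 9.

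Oglic D, Gärtner T (2017) Nyström method with kernel k-means++ samples as landmarks. ICML.

Pourkamali-Anaraki F, Becker S, Wakin MB (2018) Randomized clustered Nyström for large-scale kernel machines. AAAI.

Rietz RE (1974) A proof of the Grothendieck inequality. Israel Journal of Mathematics 19.

Schoenberg IJ (1938) Metric spaces and completely monotone functions. Annals of Mathematics 39.

Williams CKI, Seeger M (2001) Using the Nyström method to speed up kernel machines. NIPS 13.

Zhang K, Lan L, Wang Z, Moerchen F (2012) Scaling up kernel SVM on limited resources: a low-rank linearization approach. AISTATS.

Zhang K, Tsang IW, Kwok JT (2008) Improved Nyström low-rank approximation and error analysis. ICML.
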